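# Thresholding in a learned dictionary for quantum homodyne tomography: the minimax exponent for finite-energy states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the state of one mode of light from $n$ ideal homodyne measurements with uniformly random phases, under squared Hilbert–Schmidt loss. Kahn proved oracle inequalities for estimators that select entries of the density matrix, and deduced the rate $n^{-3/10}\ln n$ for states of bounded energy. We strengthen these inequalities by using the positivity of the state. For states of bounded energy, pure or mixed, the new rate is $n^{-1/2}(\ln n)^3$. On the same class, no estimator does better than $n^{-1/2}(\ln n)^{1/2}$, and the best selection of entries does no better than $n^{-2/5}$. More generally, when the moment of order $s>1/2$ of the photon number is bounded, we determine the minimax rate up to logarithms. Its exponent changes form at $s=1$.

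## 1. Introduction

A quantum state cannot be read off a single system. It has to be inferred from random outcomes obtained on many copies. For a mode of light, the usual measurement is homodyne detection, first used for this purpose in [SBRF]. The data are samples from the Radon transform of the Wigner function, so that reconstructing the state is an ill-posed inverse problem. It differs from classical tomography in its positivity constraint, which bears on an operator $\rho$, the density operator. We show that this constraint can be used to gain a power of the sample size.

The entries of $\rho$ in the Fock basis have unbiased estimators, the pattern functions of [DMP]. Their statistical study began in [AGG]. Kahn [K] then selected entries by penalization and obtained finite-sample oracle inequalities. He deduced that the squared Hilbert–Schmidt risk over states of bounded energy is $O(n^{-3/10}\ln n)$.

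Much of the other statistical work concerns very smooth states, often with noisy detectors [BGA, ABM, AMP]. Further estimators are studied in [WX, NB]. Trace-norm guarantees for homodyne data appear in [GAG, BDLR]. For unrestricted measurements, [BGN] gives the minimax rates for pure states with a bounded photon-number moment, and [M] gives trace-norm bounds for energy-constrained states. To our knowledge, these works do not give the optimal homodyne rate on Kahn's class.

In this paper we find that rate up to logarithms, for one mode, ideal detectors and uniform phases. For $s,L>0$, let $\mathcal R_n(s,L)$ be the minimax squared Hilbert–Schmidt risk over
$$\mathcal E(s,L)=\Big\{\rho:\ \sum_k k^s\rho_{k,k}\le L\Big\}.$$
Bounded energy is the case $s=1$. We prove, for fixed $L$ and large $n$,
$$c\,\frac{(\ln n)^{1/2}}{\sqrt n}\le \mathcal R_n(1,L)\le C\,\frac{(\ln n)^{3}}{\sqrt n}.$$
For every fixed $s>1/2$ we prove
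$$c\,n^{-\alpha(s)}\le \mathcal R_n(s,L)\le C\,n^{-\alpha(s)}(\ln n)^3,\qquad 
\alpha(s)=\begin{cases}\dfrac{s}{s+1},& s\le 1,\\[2mm] \dfrac{2s+1}{2s+4},& s\ge 1.\end{cases}$$
The lower bound holds for all $s>0$. We do not prove a matching upper bound for $s\le1/2$.

Section 2 fixes the notation. Section 3 builds the estimator, proves the oracle inequality (Theorem 3.1) and deduces the rates (Theorem 3.7).

Section 4 proves the lower bounds (Theorem 4.1). It also shows that an oracle selecting entries cannot reach the optimal exponent (Proposition 4.2).

The appendix recalls the identities on Weyl operators that we use.

## 2. The mathematical problem

A state is a positive operator $\rho$ of trace one on $L^2(\mathbb R)$. Let $(\psi_k)_{k\ge0}$ be the normalized Hermite functions, and $\rho_{j,k}=\langle\psi_j,\rho\psi_k\rangle$. Scalar products are antilinear on the left. We observe $n$ independent copies of $(X,\Phi)$, where $\Phi$ is uniform on $[0,\pi)$ and $X$ has conditional density
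$$p_\rho(x|\phi)=\sum_{j,k}\rho_{j,k}\psi_j(x)\psi_k(x)e^{-i(j-k)\phi}.$$
The same formula defines $p_B$ for a trace-class operator $B$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. Thus
$$\mathcal R_n(s,L)=\inf_{\hat\rho}\sup_{\rho\in\mathcal E(s,L)}\mathbb E_\rho\|\hat\rho-\rho\|_2^2 .$$

Let $\mathbf Q$ be multiplication by $x$, $\mathbf P=-i\,d/dx$, $\mathbf a=(\mathbf Q+i\mathbf P)/\sqrt2$ and $\mathbf N=\mathbf a^*\mathbf a$. Then $\mathbf a\psi_k=\sqrt k\,\psi_{k-1}$. Put
$$u_\phi=e^{-i\phi\mathbf N}u,\qquad \mathbf X_\phi=e^{i\phi\mathbf N}\mathbf Qe^{-i\phi\mathbf N}=\frac{\mathbf ae^{-i\phi}+\mathbf a^*e^{i\phi}}{\sqrt2},\qquad \operatorname{Av}=\frac1\pi\int_0^\pi d\phi .$$
In particular $p_{uu^*}(x|\phi)=|u_\phi(x)|^2$. We use three elementary facts.

* **(F1)** If $F$ is even, $\operatorname{Av}F(\mathbf X_\phi)$ is diagonal, with entries $\int F\psi_k^2$. Indeed $\mathbf X_{\phi+\pi}=-\mathbf X_\phi$, so the average may be taken over a full period.
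* **(F2)** A product of $r$ factors $\mathbf a$ or $\mathbf a^*$ sends $u$ to a vector of norm at most $C_r\|(\mathbf N+1)^{r/2}u\|$.
* **(F3)** $\|u\|_\infty^2\le\|u\|\,\|u'\|$. Hence $\|u\|_\infty^2\le\sqrt{2N}\,\|u\|^2$ on the span of $\psi_0,\dots,\psi_{N-1}$.

For $\zeta\in\mathbb R^2$, set
$$W_\zeta=e^{i(\zeta_1\mathbf Q+\zeta_2\mathbf P)},\qquad \chi_B(\zeta)=\operatorname{Tr}(BW_\zeta),\qquad \langle\zeta\rangle=(1+|\zeta|^2)^{1/2}.$$
We write $\theta=(\cos\phi,\sin\phi)$ and $\theta^\perp=(-\sin\phi,\cos\phi)$, so that $W_{t\theta}=e^{it\mathbf X_\phi}$.

The letters $J,K$ always denote elements of $\{1,2,4,\dots\}$. The *band* $I_K=\{k:K\le k+1<2K\}$ has $K$ elements, and $\mathcal H_K$ is the span of the corresponding $\psi_k$. The block of a matrix $B$ with rows in $I_J$ and columns in $I_K$ is $B_{[J,K]}$. Throughout, $n\ge100$ and $\ell=\ln n$.

## 3. Estimators with a learned dictionary

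### 3.1. Aim of the construction

Fix an even integer $m\ge2$. In this section, constants $C,c>0$ depend only on $m$, unless indicated. For a positive trace-class operator $\sigma$, put
$$q_K(\sigma)=\sum_k\sigma_{k,k}\min\Big\{1,\Big(\frac{k+1}K\Big)^m\Big\}.$$
For the unknown state, write
$$q_K=q_K(\rho),\qquad e_K=K\Big(q_K+\frac\ell n\Big),\qquad \Lambda=\max\{1,\operatorname{ess\,sup}p_\rho\}.$$
Thus $\sum_{k\in I_K}\rho_{k,k}\le q_K\le1$, and $e_K$ is a smoothed version of the energy in the band $I_K$. Set
$$\Delta_{J,K}=\ell^2\sqrt{\frac{\Lambda\,e_Je_K}{n}}\quad\text{if } J,K\le n,\qquad \Delta_{J,K}=\infty\quad\text{otherwise}.$$

**Theorem 3.1.** *Let $\tilde\rho$ be any estimator with self-adjoint Hilbert–Schmidt values. The procedure of Section 3.5, which uses only $\tilde\rho$, the data and $m$, produces a state $\hat\rho$ with the following property. For every state $\rho$, with probability at least $1-C/n$,*
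$$\|\hat\rho-\rho\|_2^2\le\sum_{J,K}\min\Big\{\|(\tilde\rho-\rho)_{[J,K]}\|_2^2,\ C\Delta_{J,K}\Big\}+\frac3n. \tag{1}$$
*Consequently*
$$\mathbb E\|\hat\rho-\rho\|_2^2\le\sum_{J,K}\min\Big\{\mathbb E\|(\tilde\rho-\rho)_{[J,K]}\|_2^2,\ C\Delta_{J,K}\Big\}+\frac Cn .$$

**Remark.** Take for $\tilde\rho$ a penalized projection estimator of [K]. Its oracle inequality then holds for $\hat\rho$ with the same leading constants, up to an additional $C/n$. The gain comes from the second term in the minimum. This term is useful only when $\Lambda<\infty$, which holds on $\mathcal E(s,L)$ for $s>1/2$.

The costly entries are those linking a small photon number $j$ to a high band $I_K$. There are $K$ of them, with variance of order $\sqrt K/n$ each. Positivity gives
$$|\langle v,\rho\psi_j\rangle|^2\le\rho_{j,j}\,\langle v,\rho v\rangle. \tag{2}$$
So there is no need to estimate $\rho\psi_j$ in the directions $v\in\mathcal H_K$ where $\langle v,\rho v\rangle$ is small.

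We proceed in three steps. We first bound $\langle v,\rho v\rangle$ by a test function that gives little weight to observations with $|X|\ll\sqrt K$. We next learn from this test function a dictionary describing the relevant directions. We finally threshold in that dictionary.

### 3.2. Deviations, tails and pattern functions

**Lemma 3.2 (Bernstein's inequality).** *Let $\bar Z$ be the mean of $\nu$ independent copies of a Hermitian $d\times d$ matrix $Z$ with $\|Z\|\le B$, and let $\xi>0$. Each of the following holds with probability at least $1-2de^{-\xi}$.*

*(i) $\|\bar Z-\mathbb EZ\|\le\sqrt{2\xi\|\mathbb EZ^2\|/\nu}+2B\xi/\nu$.*

*(ii) If $Z\succeq0$ and $\lambda=16B\xi/\nu$, then $\mathbb EZ\preceq2\bar Z+\lambda$ and $\bar Z\preceq2\mathbb EZ+\lambda$.*

*Proof.* Part (i) is the matrix Bernstein inequality [T, Theorem 1.4]. For (ii), apply (i) to $Z'=(\mathbb EZ+\lambda)^{-1/2}Z(\mathbb EZ+\lambda)^{-1/2}$. Both $\|Z'\|$ and $\|\mathbb EZ'^2\|$ are at most $B/\lambda$, so the deviation is at most $8^{-1/2}+1/8<1/2$. Hence $\pm(\bar Z-\mathbb EZ)\preceq(\mathbb EZ+\lambda)/2$. ∎

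The observable counterpart of $q_K$ is the function
$$\vartheta_K(x)=\min\{1,((1+x^2)/K)^m\}.$$

**Lemma 3.3.** *For every positive trace-class $\sigma$ and all $\phi,\zeta$,*
$$\int\vartheta_K(x)p_\sigma(x|\phi)\,dx\le Cq_K(\sigma),\qquad q_K(W_\zeta^*\sigma W_\zeta)\le C\langle\zeta\rangle^{2m}q_K(\sigma).$$
*Moreover $\mathbb E_\rho\vartheta_K(X)\ge c\,q_K$.*

*Proof.* By linearity, take $\sigma=uu^*$. Split $u=u_1+u_2$, where $u_1$ carries the indices $k<K$. Then
$$q_K(\sigma)=K^{-m}\|(\mathbf N+1)^{m/2}u_1\|^2+\|u_2\|^2.$$
The two quantities to be bounded have the form $\|Bu\|^2$, for the contractions
$$B=\vartheta_K(\mathbf X_\phi)^{1/2}\quad\text{and}\quad B=\min\{1,(\mathbf N+1)/K\}^{m/2}W_\zeta^*.$$
We have $\|Bu\|\le\|Bu_1\|+\|u_2\|$. Now $(1+\mathbf X_\phi^2)^{m/2}$ and $W_\zeta(\mathbf N+1)^{m/2}W_\zeta^*$ are polynomials of degree $m$ in $\mathbf a,\mathbf a^*$, with coefficients $O(1)$ and $O(\langle\zeta\rangle^m)$ respectively. So (F2) gives both upper bounds.

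Under the density $\psi_k^2$, the variable $X^2$ has mean $k+\frac12$ and second moment at most $3(k+\frac12)^2$. By the Paley–Zygmund inequality, $1+X^2\ge(k+1)/2$ with probability at least $1/12$. The last claim follows from (F1). ∎

For $w\in\mathcal H_K$, define the pattern function
$$f_{j,w}(x,\phi)=\frac12\int_{\mathbb R}|t|\,\langle w,W_{t\theta}\psi_j\rangle\,e^{-itx}\,dt .$$

**Lemma 3.4.** *If $j<2K$, $w\in\mathcal H_K$ and $\|w\|\le1$, then*
$$\mathbb E_\rho f_{j,w}=\langle w,\rho\psi_j\rangle,\qquad \mathbb E_\rho|f_{j,w}|^2\le C\Lambda\sqrt K,\qquad \|f_{j,w}\|_\infty\le CK^{3/4}.$$

*Proof.* Let $B=\psi_jw^*$. Polar coordinates and (A.1) give $\mathbb E_\rho f_{j,w}=\frac1{2\pi}\int\chi_B\overline{\chi_\rho}=\operatorname{Tr}(\rho B)$.

By Plancherel's formula, $\operatorname{Av}\int|f_{j,w}|^2dx=\frac12\int|\zeta||\chi_B|^2d\zeta$. This is at most $C\sqrt K$ by (A.1), (A.2) and Cauchy–Schwarz.

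Finally, up to a phase, $t\mapsto\chi_B(t\theta)$ is the Fourier transform of $F=\overline{w_\phi}\,\psi_j$. Cramér's bound $\|\psi_j\|_\infty\le1$ [E, §10.18] and the identity $d/dx=(\mathbf a-\mathbf a^*)/\sqrt2$ give $\|\psi_j^{(r)}\|_\infty\le CK^{r/2}$ for $r\le2$. With (F2), we get $\|F^{(r)}\|\le CK^{r/2}$. Cauchy–Schwarz with the weight $1+t^2/K$ then yields
$$|f_{j,w}|^2\le C\sqrt K\,\big(\|F'\|^2+\|F''\|^2/K\big)\le CK^{3/2}.\qquad∎$$

### 3.3. A test function for the high photon numbers

Fix $K\le n$ and put $R=\sqrt K$. By (F1) and Jensen's inequality, the operator $\Omega=\operatorname{Av}(\mathbf X_\phi/R)^m$ is diagonal, with entries at least $2^{-m/2}$ on $I_K$.

Fix also, once and for all, a real even Schwartz function $\kappa$ whose Fourier transform equals $1$ near the origin. Thus $\int\kappa=1$ and all higher moments of $\kappa$ vanish. For $v\in\mathcal H_K$, set
$$G_v(x,\phi)=\big[(x/R)^{2m}+(x/R)^{2m+2}\big]\,\big|(\Omega^{-1}v)_\phi(x)\big|^2 .$$
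Define a Hermitian operator $H(x,\phi)$ on $\mathcal H_K$ by
$$\langle v,H(x,\phi)v\rangle=4\pi R\,(G_v-\kappa*G_v)(x,\phi),$$
where the convolution is in $x$. Let $A=\mathbb E_\rho H(X,\Phi)$.

**Proposition 3.5.** *There is a deterministic set $\mathcal W_K$ of at most $Cn^{10}$ unit vectors of $\mathcal H_K$ such that the following hold for every state $\rho$.*

*(a) For all $v\in\mathcal H_K$,*
$$\langle v,\rho v\rangle\le\langle v,Av\rangle+CRq_K\max_{w\in\mathcal W_K}|\langle w,v\rangle|^2+CRn^{-2}\|v\|^2 .$$

*(b) $\|A\|_1\le CRq_K$.*

*(c) $\|H(x,\phi)\|\le CK$, and $\mathbb E\|\Pi H\Pi\|_2^2\le C\ell Kq_K\,d$ for every orthogonal projection $\Pi$ of rank $d$ in $\mathcal H_K$.*

**Remark.** The polynomial weight in $G_v$ produces the factors $q_K$. The subtraction of $\kappa*G_v$ is what gives $R$, rather than $K$, in (b).

*Proof.* For $\mu\in\{0,m,m+1\}$, expand
$$g_\mu(\phi):=(\mathbf X_\phi/R)^\mu\Omega^{-1}v=\sum_{|r|\le\mu}e^{ir\phi}\,T_{\mu,r}v .$$
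Below, $T$ runs over these finitely many operators $T_{\mu,r}:\mathcal H_K\to L^2(\mathbb R)$. By (F2), $\|T\|\le C$. The range of $T$ only involves indices within distance $m+1$ of $I_K$, and these satisfy $k+1\ge K/(m+2)$. Hence $TT^*\preceq C\min\{1,(\mathbf N+1)/K\}^m$. Lemma 3.3 gives, for positive $\sigma$,
$$\|\sigma^{1/2}W_\zeta T\|_2^2\le C\langle\zeta\rangle^{2m}q_K(\sigma). \tag{3}$$

Put
$$S(\zeta,\phi)=\|\rho^{1/2}W_\zeta g_m(\phi)\|^2+\|\rho^{1/2}W_\zeta g_{m+1}(\phi)\|^2 .$$
This is a $\pi$-periodic trigonometric polynomial in $\phi$, of degree at most $2m+2$, bounded by $C\sum_T\|\rho^{1/2}W_\zeta Tv\|^2$. Let $\phi_\zeta\in[0,\pi)$ be the direction of the line through $0$ and $\zeta$. With $M=2m+3$, define
$$\Psi(v)=\int_{|\zeta|\le1}S(\zeta,\phi_\zeta)\frac{d\zeta}{|\zeta|},\qquad 
\Gamma(v)=\sum_T\int_{\mathbb R^2}\langle\zeta\rangle^{-M}\|\rho^{1/2}W_\zeta Tv\|^2d\zeta .$$

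*Step 1: $\Psi$ dominates $\rho$.* Let $F_\phi(t)=\rho^{1/2}e^{it\mathbf X_\phi}g_m(\phi)$. Then
$$S(t\theta,\phi)=\|F_\phi(t)\|^2+R^{-2}\|F_\phi'(t)\|^2 .$$
For $0\le t\le1/R$ we have $\|F_\phi(0)\|^2\le2\|F_\phi(t)\|^2+2R^{-1}\int_0^{1/R}\|F'_\phi\|^2$. Averaging in $t$ gives
$$\|F_\phi(0)\|^2\le2R\int_0^{1/R}S(t\theta,\phi)\,dt.$$
By the choice of $\Omega$, $\operatorname{Av}F_\phi(0)=\rho^{1/2}v$. Jensen's inequality and polar coordinates therefore give
$$\langle v,\rho v\rangle\le\frac{2R}\pi\,\Psi(v). \tag{4}$$

*Step 2: the test function measures $\Psi$, up to $\Gamma$.* Apply (A.3) to $g_m(\phi)$ and $g_{m+1}(\phi)$. We obtain
$$2\pi^2\,\mathbb EG_v=\int S(\zeta,\phi_\zeta)\frac{d\zeta}{|\zeta|},$$
$$2\pi^2\,\mathbb E(\kappa*G_v)=\int\!\!\int_0^\pi\kappa(\zeta\cdot\theta^\perp)S(\zeta,\phi)\,d\phi\,d\zeta
=\int\!\!\int_{-\pi/2}^{\pi/2}\kappa(|\zeta|\sin\beta)\,S(\zeta,\phi_\zeta+\beta)\,d\beta\,d\zeta .$$
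The integrals converge absolutely, since $\zeta\mapsto\|\rho^{1/2}W_\zeta Tv\|^2$ is bounded and integrable.

The two integrands in $\zeta$ cancel to high order at infinity. Indeed, for a trigonometric polynomial $P$ of degree at most $2m+2$ and $r\ge1$,
$$\Big|\int_{-\pi/2}^{\pi/2}\kappa(r\sin\beta)P(\beta)\,d\beta-\frac{P(0)}r\Big|\le Cr^{-M}\|P\|_\infty. \tag{5}$$
To see this, normalize $\|P\|_\infty=1$. The range $|\beta|>\pi/6$ contributes $O(r^{-M})$. On the rest, substitute $y=\sin\beta$ and expand
$$\frac{P(\arcsin y)}{\sqrt{1-y^2}}=\sum_{i<M}c_iy^i+O(|y|^M),\qquad c_0=P(0),\quad |c_i|\le C .$$
The moment conditions give $\int_{-1/2}^{1/2}\kappa(ry)y^i\,dy=\mathbf 1_{i=0}/r+O(r^{-M})$. The remainder contributes $O(r^{-M-1})$. This proves (5).

We use (5) for $|\zeta|>1$, and the boundedness of $\kappa$ for $|\zeta|\le1$. This gives
$$\Big|\langle v,Av\rangle-\frac{2R}\pi\Psi(v)\Big|\le CR\,\Gamma(v). \tag{6}$$
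Sum over an orthonormal eigenbasis of $A$ and use (3):
$$\|A\|_1\le CRq_K\int\big(1+|\zeta|^{-1}\big)\langle\zeta\rangle^{2m-M}d\zeta\le CRq_K .$$
This is (b).

*Step 3: $\Gamma$ is controlled by coherent states.* Let $\sigma=\int\langle\eta\rangle^{-M}W_\eta^*\rho W_\eta\,d\eta$. Then $\operatorname{Tr}\sigma\le C$, and $q_K(\sigma)\le Cq_K$ by Lemma 3.3. We have
$$\langle\zeta\rangle^{-M}\le C\int\langle\eta\rangle^{-M}e^{-|\zeta-\eta|^2/2}d\eta .$$
With $\varphi_z=W_z\psi_0$, identity (A.5) thus gives
$$\Gamma(v)\le C\sum_T\int\langle\varphi_z,\sigma\varphi_z\rangle\,|\langle T^*\varphi_z,v\rangle|^2dz. \tag{7}$$
By (A.5) again, summed over a basis of $\mathcal H_K$, and by (3),
$$\int\langle\varphi_z,\sigma\varphi_z\rangle\,\|T^*\varphi_z\|^2dz=\int e^{-|\zeta|^2/2}\|\sigma^{1/2}W_\zeta T\|_2^2\,d\zeta\le Cq_K. \tag{8}$$

By (A.4), the points $z$ with $\|T^*\varphi_z\|<1/n$ contribute at most $Cn^{-2}\|v\|^2$ to (7). The other points satisfy $|z|\le Cn^{3/2}$, because
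$$|z|\,\|T^*\varphi_z\|=\sqrt2\,\|T^*\mathbf a\varphi_z\|\le\sqrt2\,\|\mathbf a^*T\|\le CR .$$
On this set, $z\mapsto T^*\varphi_z/\|T^*\varphi_z\|$ is $Cn^{5/2}$-Lipschitz, by (A.4). Its image therefore has a $1/n$-net of at most $C(n^{3/2}\cdot n^{5/2}\cdot n)^2=Cn^{10}$ points. Let $\mathcal W_K$ be the union of these nets over $T$. Then (7) and (8) give
$$\Gamma(v)\le Cq_K\max_{w\in\mathcal W_K}|\langle w,v\rangle|^2+Cn^{-2}\|v\|^2 .$$
Together with (4) and (6), this proves (a).

*Step 4: the variance.* Since $y^{2m}+y^{2m+2}\le2\min\{1,y^{2m}\}(1+y^{2m+2})$, we have
$$G_v(x,\phi)\le C\vartheta_K(x)\sum_T|(Tv)_\phi(x)|^2 .$$
Also $\vartheta_K(x+y)\le2^m(1+y^2)^m\vartheta_K(x)$. Put $B=\sum_TT\Pi T^*$. Summing over an eigenbasis of $\Pi H(x,\phi)\Pi$ in the range of $\Pi$, we find
$$\|\Pi H(x,\phi)\Pi\|_1\le CR\,\vartheta_K(x)\,\sup_yp_B(y|\phi). \tag{9}$$
For $d=1$, the supremum is at most $CR$ by (F3). Hence $\|H\|\le CK$.

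In general, $\|B\|_2^2\le Cd$, and $B$ is supported on the indices below $N=2K+m+1$. By (A.1),
$$\sup_yp_B(y|\phi)\le\frac1{2\pi}\int|\chi_B(t\theta)|\,dt.$$
The range $|t|\le1/N$ contributes at most $\|B\|_1/N\le\|B\|_2$. On the rest, use Cauchy–Schwarz with the weight $|t|(1+t^2/N)$, whose reciprocal has integral $O(\ln N)$ there. With (A.1) and (A.2), we get
$$\operatorname{Av}\sup_yp_B(y|\phi)^2\le C\|B\|_2^2+C\ell\int\Big(1+\frac{|\zeta|^2}N\Big)|\chi_B|^2d\zeta\le C\ell d. \tag{10}$$
Square (9), integrate in $x$ by Lemma 3.3, and average in $\phi$ by (10). This gives (c). ∎

**Remark.** The proof of (10) is the Fourier proof of the planar Kakeya maximal inequality [B], applied to a Wigner function. Related endpoint Strichartz estimates for orthonormal systems are studied in [BLN].

### 3.4. Learning the dictionary

Part (c) controls the trace of the matrix variance of $H$, whereas Bernstein's inequality needs its operator norm. But the trace bound holds on every subspace. We may therefore keep the half of the space where the variance is smallest, and start again on the other half.

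Take three disjoint subsamples of size $\nu=\lfloor n/3\rfloor$. Write $\mathbb P_2$ and $\mathbb P_3$ for the empirical means on the last two. Cut the first into $b=\lfloor\log_2n\rfloor+1$ batches of size $\lfloor\nu/b\rfloor$. Fix $\xi=13\ell$.

For each $K\le n$, let $\Pi_0$ be the identity of $\mathcal H_K$. For $i=0,\dots,\log_2K$, proceed as follows.

1. The projection $\Pi_i$ has rank $d_i=K2^{-i}$. Compute the mean $\bar Z_i$ of $Z_i=(\Pi_iH\Pi_i)^2$ over batch $i$, as an operator on the range of $\Pi_i$.
2. Let $\Pi_{i+1}$ project on the $\lfloor d_i/2\rfloor$ leading eigenvectors of $\bar Z_i$. Put $V_i=\Pi_i-\Pi_{i+1}$.

The projections $V_i$ sum to the identity of $\mathcal H_K$. In the range of each $V_i$, choose an orthonormal eigenbasis of $V_i(\mathbb P_2H)V_i$. Call the union of these bases $\mathcal U_K$. The dictionary is
$$\mathcal D_K=\mathcal U_K\ \cup\ \{V_iw:\ w\in\mathcal W_K,\ 0\le i\le\log_2K\}\ \cup\ \{\psi_k:k\in I_K\}.$$
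It has at most $Cn^{11}$ elements, all of norm at most one. It is independent of the third subsample.

**Proposition 3.6.** *For every state $\rho$, with probability at least $1-C/n$, for all $K\le n$ and $v\in\mathcal H_K$,*
$$\langle v,\rho v\rangle\le C\ell^2\Big(\sqrt{\frac{Kq_K}n}\,\|v\|^2+\sqrt K\,q_K\max_{w\in\mathcal D_K}|\langle w,v\rangle|^2\Big). \tag{11}$$

*Proof.* If $q_K\le K\ell/n$, then (11) follows from $\langle v,\rho v\rangle\le q_K\|v\|^2$. Assume that $q_K>K\ell/n$.

Condition on the batches before batch $i$, and apply Lemma 3.2(ii) to $Z_i$. By Proposition 3.5(c), we have $\operatorname{Tr}\mathbb EZ_i\le C\ell Kq_Kd_i$ and
$$\lambda\le CK^2\ell^2/n\le C\ell Kq_K.$$
By construction, $\|V_i\bar Z_iV_i\|\le2\operatorname{Tr}\bar Z_i/d_i$. Moreover $(V_iHV_i)^2\preceq V_iZ_iV_i$. With expectations taken over a fresh observation, it follows that
$$\|\mathbb E(V_iHV_i)^2\|\le2\|V_i\bar Z_iV_i\|+\lambda\le\frac{8\operatorname{Tr}\mathbb EZ_i}{d_i}+5\lambda\le C\ell Kq_K .$$
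Now condition on the first subsample. Since $K/n\le\sqrt{Kq_K/n}$, Lemma 3.2(i) gives
$$\|V_i(\mathbb P_2H-A)V_i\|\le\varepsilon:=C\ell\sqrt{Kq_K/n}.$$
Over all $i$ and $K$, these bounds fail with probability at most $4b^2ne^{-\xi}\le C/n$.

The eigenvalue attached to $u\in\mathcal U_K$ is at most $|\langle u,Au\rangle|+\varepsilon$. Hence
$$\sum_i\langle V_iv,AV_iv\rangle\le2\varepsilon\|v\|^2+\sum_{u\in\mathcal U_K}|\langle u,Au\rangle|\,|\langle u,v\rangle|^2\le2\varepsilon\|v\|^2+\|A\|_1\max_{u\in\mathcal U_K}|\langle u,v\rangle|^2 .$$
Finally, Cauchy–Schwarz gives the pinching inequality [H]
$$\langle v,\rho v\rangle=\Big\|\sum_i\rho^{1/2}V_iv\Big\|^2\le b\sum_i\langle V_iv,\rho V_iv\rangle .$$
Apply Proposition 3.5(a) to each $V_iv$, and bound $\|A\|_1$ by Proposition 3.5(b). Since $Rn^{-2}\le\sqrt{Kq_K/n}$, we obtain (11). ∎

### 3.5. Random thresholds and the oracle inequality

For $K\le n$, $j<2K$ and $w\in\mathcal D_K$, define
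$$t_{j,w}=2\sqrt{\frac{\xi\,\mathbb P_3|f_{j,w}|^2}\nu}+\frac{9\xi\,\|f_{j,w}\|_\infty}\nu,\qquad \hat t_K=\max_{j<2K,\ w\in\mathcal D_K}t_{j,w},\qquad \hat q_K=\mathbb P_3\vartheta_K+\frac\ell n .$$
The estimator is built in three steps.

1. Let $\hat y_{j,K}$ be the element of least norm in the closed convex set
$$\big\{y\in\mathcal H_K:\ |\langle w,y\rangle-\mathbb P_3f_{j,w}|\le t_{j,w}\ \text{ for all }w\in\mathcal D_K\big\}. \tag{12}$$
This set is not empty, since $w\mapsto\mathbb P_3f_{j,w}$ is antilinear. For $J\le K$, let $\hat B_{K,J}$ be the matrix with columns $\hat y_{j,K}$, $j\in I_J$.

2. For $J\le K\le n$, replace $\tilde\rho_{[K,J]}$ by its projection on the Hilbert–Schmidt ball with centre $\hat B_{K,J}$ and squared radius
$$\hat r_{K,J}^2=C_\star\sqrt{JK\hat q_J\hat q_K}\,\big(\ell^2n^{-1/2}+\ell K^{-1/4}\hat t_K\big).$$
Here $C_\star$ is a large enough constant depending only on $m$. If $J<K$, replace $\tilde\rho_{[J,K]}$ by the adjoint of the result. Leave the other blocks unchanged.

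3. Project the resulting operator on the closed convex set $\{\sigma\succeq0:\operatorname{Tr}\sigma\le1\}$. Spread any missing trace evenly over the first $n^2$ diagonal entries. The result is the state $\hat\rho$.

**Remark.** The thresholds are of the same Bernstein type as the random penalty of [K]. Step 1 is the dual form of the Lasso [OPT], and similar constraints are used for density estimation in [BLR]. Improving an estimator by projection on confidence regions follows [A, AMP]. What is new here is the dictionary, together with inequality (11).

*Proof of Theorem 3.1.* Condition on the first two subsamples. Apply Lemma 3.2(i) to the real and imaginary parts of each $f_{j,w}$, and Lemma 3.2(ii) to each $|f_{j,w}|^2$ and each $\vartheta_K$. There are at most $Cn^{12}$ such functions. With probability at least $1-C/n$, we get for all of them
$$|\mathbb P_3f_{j,w}-\langle w,\rho\psi_j\rangle|\le\sqrt{\frac{2\xi\,\mathbb E|f_{j,w}|^2}\nu}+\frac{2\sqrt2\,\xi\|f_{j,w}\|_\infty}\nu\le t_{j,w}. \tag{13}$$
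On the same event, Lemmas 3.3 and 3.4 and $K\le n$ give
$$\hat t_K\le C\ell K^{1/4}\sqrt{\Lambda/n},\qquad c\,q_K\le\hat q_K\le C\,e_K/K. \tag{14}$$
We work on the event where (11), (13) and (14) hold.

Let $y$ be the projection of $\rho\psi_j$ on $\mathcal H_K$, and $v=y-\hat y_{j,K}$. By (13), $y$ belongs to the set (12). Thus $|\langle w,v\rangle|\le2\hat t_K$ on $\mathcal D_K$. Minimality of the norm gives $\operatorname{Re}\langle v,\hat y_{j,K}\rangle\ge0$, so that $\|v\|^2\le\operatorname{Re}\langle v,y\rangle$. By (2) and (11),
$$\|v\|^4\le\rho_{j,j}\langle v,\rho v\rangle\le C\ell^2\rho_{j,j}\Big(\sqrt{\frac{Kq_K}n}\,\|v\|^2+\sqrt K\,q_K\,\hat t_K^2\Big).$$
Solving this quadratic inequality, and using $\rho_{j,j}\le\sqrt{\rho_{j,j}}$, we get
$$\|v\|^2\le C\sqrt{\rho_{j,j}Kq_K}\,\big(\ell^2n^{-1/2}+\ell K^{-1/4}\hat t_K\big).$$

Now $\sum_{j\in I_J}\sqrt{\rho_{j,j}}\le\sqrt{Jq_J}$. By (14), if $C_\star$ is large enough, the ball of step 2 contains $\rho_{[K,J]}$. Projection on this ball does not increase the error of the block. It also leaves a squared error of at most $4\hat r_{K,J}^2$, which is at most $C\Delta_{J,K}$ by (14).

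The projection in step 3 does not increase the loss. The trace correction has Hilbert–Schmidt norm at most $1/n$, so it adds at most $3/n$. This proves (1). The bound in expectation follows, since the loss between two states is at most $2$. ∎

### 3.6. Application to states with a bounded moment

We now take for $\tilde\rho$ the soft-thresholding estimator. For $k\in I_K$, $K\le n$ and $j\le k$, let $\tilde\rho_{k,j}$ be the point closest to $0$ in the disc with centre $\mathbb P_3f_{j,\psi_k}$ and radius $t_{j,\psi_k}$. Complete the matrix by self-adjointness, and by zeros outside these bands.

**Theorem 3.7.** *With this choice, for all $L>0$ and $1/2<s\le m$,*
$$\sup_{\rho\in\mathcal E(s,L)}\mathbb E\|\hat\rho-\rho\|_2^2\le C_{m,s,L}\,(\ln n)^3\,n^{-\alpha(s)}.$$
*For states of bounded energy, more precisely,*
$$\sup_{\rho\in\mathcal E(1,L)}\mathbb E\|\hat\rho-\rho\|_2^2\le C_m\,(1+L)^{5/4}\,\frac{(\ln n)^3}{\sqrt n}.$$

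**Remark.** The estimator depends on neither $s$ nor $L$. We do not claim that the powers of $\ln n$ and of $1+L$ are optimal.

*Proof.* It suffices to bound the sum in (1) on the event used in the previous proof. There, (13) gives
$$|\tilde\rho_{k,j}-\rho_{k,j}|\le\min\{|\rho_{k,j}|,\,2t_{j,\psi_k}\}. \tag{15}$$
Since $|\rho_{j,k}|^2\le\rho_{j,j}\rho_{k,k}$, the blocks with $\max(J,K)>n$ contribute at most $2\sum_{k\ge n}\rho_{k,k}\le2Ln^{-s}$. We now consider $J,K\le n$.

*The case $s=1$.* Fact (F3), applied to the eigenvectors of $\rho$, gives $\Lambda\le\sqrt{2L+1}$. Since $m\ge2$,
$$\sum_KKq_K\le4\sum_k(k+1)\rho_{k,k}\le4(1+L).$$
Hence
$$\sum_{K\le n}\sqrt{e_K}\le\sqrt{4b(1+L)}+\sum_{K\le n}\sqrt{K\ell/n}\le C\sqrt{\ell(1+L)}.$$
Therefore $\sum_{J,K\le n}\Delta_{J,K}\le C\ell^3(1+L)^{5/4}n^{-1/2}$.

*The case $s\ne1$.* Constants may now depend on $s$ and $L$. Let $u^K$ be the component in $\mathcal H_K$ of a vector $u$. By (F3) and Cauchy–Schwarz, since $s>1/2$,
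$$\|u_\phi\|_\infty\le C\sum_KK^{1/4}\|u^K\|\le C\|(\mathbf N+1)^{s/2}u\| .$$
Thus $\Lambda\le C$. Also $q_K\le CK^{-s}$, since $s\le m$.

By (15), the squared error of $\tilde\rho$ on a block is at most $q_Jq_K$. So the blocks with $\min(q_J,q_K)\le\ell/n$ contribute at most $C\ell^3/n$ in total. For the other blocks, $e_J\le2Jq_J$ and $e_K\le2Kq_K$. With $P=JK$, (14) and (15) bound the corresponding term of (1) by
$$C\ell^2\min\Big\{P^{-s},\ \frac{P^{3/2}}n,\ \frac{P^{(1-s)/2}}{\sqrt n}\Big\}.$$
If $s<1$, keep the first and third quantities, which are equal at $P=n^{1/(s+1)}$. If $s>1$, keep the last two, which are equal at $P=n^{1/(s+2)}$.

In both cases the common value is $n^{-\alpha(s)}$, and the minimum decays geometrically on either side as $P$ runs over powers of two. Each $P$ comes from at most $b$ pairs $(J,K)$. The total is therefore at most $C\ell^3n^{-\alpha(s)}$. ∎

## 4. Lower bounds

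In this section, constants depend only on $s$ and $L$.

### 4.1. Arbitrary estimators

**Theorem 4.1.** *For all $s,L>0$ and all large enough $n$,*
$$\mathcal R_n(s,L)\ge c\,n^{-\alpha(s)}\qquad\text{and}\qquad\mathcal R_n(1,L)\ge c\sqrt{\frac{\ln n}n}.$$

The proof uses Assouad's method [Ts, Chapter 2]. We put random signs on the entries $\rho_{k,0}$. Positivity also leaves a mark of these signs among the high photon numbers, and we hide that mark under a thermal background.

*Proof.* Let $\tau_K$ be the thermal state with diagonal entries $(K+1)^{-1}(1+1/K)^{-k}$. Its moment of order $s$ is at most $CK^s$. At every phase, its quadrature density is
$$h_K(x)=(\pi(2K+1))^{-1/2}e^{-x^2/(2K+1)} .$$
Comparing diagonal entries shows that $K^{-1}\sum_{k\in I_K}\psi_k^2\le Ch_K$.

Let $\mathcal K$ be a finite set of powers of two, each at least $4$. Put $\mu_K=\gamma K^{-s}/|\mathcal K|$, with $\gamma\le1/4$, and take $0<\delta\le\min_{K\in\mathcal K}\mu_K$. For signs $\omega=(\omega_k)$, define
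$$u_\omega=\sqrt{1-\delta|\mathcal K|}\;\psi_0+\sum_{K\in\mathcal K}\sqrt{\delta/K}\sum_{k\in I_K}\omega_k\psi_k,$$
$$\tau=\Big(1-\gamma-\sum_{K\in\mathcal K}\mu_K\Big)\psi_0\psi_0^*+\gamma\,\psi_1\psi_1^*+\sum_{K\in\mathcal K}\mu_K\tau_K,\qquad \rho_\omega=\tfrac12\big(u_\omega u_\omega^*+\tau\big).$$
The moments of order $s$ of $u_\omega u_\omega^*$ and $\tau$ are at most $C_s\gamma$. We fix $\gamma$ so that these states, and hence $\rho_\omega$, belong to $\mathcal E(s,L)$.

We first prove two estimates, for $k\in I_K$ and $K\in\mathcal K$:
$$\int\frac{\psi_k^2\psi_0^2}{p_\tau}\le\frac C{\sqrt K},\qquad \sum_{J\in\mathcal K}\int\frac{\psi_k^2h_J}{p_\tau}\le\frac C{\mu_K}. \tag{16}$$

By Hermite's equation, the even function $\psi_k'^2+(2k+1-x^2)\psi_k^2$ has derivative $-2x\psi_k^2$. It vanishes at infinity, so it is at most $\int|x|\psi_k^2\le(k+\frac12)^{1/2}$. Hence $\psi_k^2\le(k+\frac12)^{-1/2}$ for $x^2\le k+\frac12$. Since $p_\tau\ge\gamma(1+2x^2)\psi_0^2$, the first estimate follows by splitting the integral at $x^2=k+\frac12$.

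In the second estimate, the terms $J\le K$ sum to at most $\sum_{J\le K}1/\mu_J\le C/\mu_K$. For $J>K$, we have
$$h_J/p_\tau\le C\mu_K^{-1}\sqrt{K/J}\;e^{x^2/(2K)}.$$
Moreover $\|\mathbf Q^r\psi_k\|^2\le2^r(k+1)\cdots(k+r)$, which gives
$$\int\psi_k^2\,e^{x^2/(2K)}\le\sum_{r\ge0}\binom{k+r}rK^{-r}=(1-1/K)^{-k-1}\le C .$$
Summing over $J>K$ completes the proof of (16).

Suppose that $\omega$ and $\omega'$ differ only at $k\in I_K$. Let $u$ be $u_\omega$ with its $k$-th coordinate removed. Then
$$(p_{\rho_\omega}-p_{\rho_{\omega'}})^2\le\frac{4\delta}K\,\psi_k^2\,|u_\phi|^2,\qquad p_{\rho_\omega}+p_{\rho_{\omega'}}\ge p_\tau .$$
The function $\psi_k^2/p_\tau$ is even. By (F1) and (16),
$$\operatorname{Av}\int\big(\sqrt{p_{\rho_\omega}}-\sqrt{p_{\rho_{\omega'}}}\big)^2\le\frac{C\delta}K\int\frac{\psi_k^2}{p_\tau}\Big(\psi_0^2+\delta\sum_{J\in\mathcal K}h_J\Big)\le\frac{C\delta}K\Big(\frac1{\sqrt K}+\frac\delta{\mu_K}\Big).$$
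This is at most $1/n$ if we choose, with $c$ small enough,
$$\delta=c\min_{K\in\mathcal K}\min\Big\{\frac{K^{3/2}}n,\ \sqrt{\frac{K\mu_K}n},\ \mu_K\Big\}.$$

The two laws $P,P'$ of the whole sample then have Hellinger affinity at least $(1-\frac1{2n})^n\ge\frac12$. Hence $\int\min(dP,dP')\ge\frac18$. The entries $(k,0)$ of the two states are opposite, with square at least $3\delta/(16K)$. So any estimator has mean squared error at least $c\delta/K$ on this entry, on average over the pair. Averaging over $\omega$ and summing over $k$ gives
$$\mathcal R_n(s,L)\ge c\,\delta\,|\mathcal K| .$$

It remains to choose $\mathcal K$.

* For $s\le1$, take a single $K\asymp n^{1/(s+1)}$. Then $\delta\asymp n^{-s/(s+1)}$.
* For $s\ge1$, take a single $K\asymp n^{1/(s+2)}$. Then $\delta\asymp n^{-(2s+1)/(2s+4)}$.
* For $s=1$, we may also take all powers of two in $[n^{1/3},n^{2/5}]$. Then $|\mathcal K|\asymp\ell$ and $\delta\asymp(n\ell)^{-1/2}$. ∎

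**Remark.** The lower bound $n^{-s/(s+1)}$ holds for every measurement on the $n$ copies, as in [BGN]. Indeed, use the pure states $u_\omega$ with a single $K\asymp n^{1/(s+1)}$ and $\delta=cK/n$. The $n$-th tensor powers of two neighbours have scalar product $(1-2\delta/K)^n\ge\frac12$, and the affinity of any two resulting outcome laws is at least as large. So, for $1/2<s\le1$, homodyne detection is optimal on $\mathcal E(s,L)$ among all measurements, up to logarithms.

### 4.2. Selection of entries

An oracle that keeps or discards each empirical entry pays the smaller of its variance and the square of the true entry. We end by showing that this benchmark is polynomially worse than the minimax risk, whichever dual basis is used.

**Proposition 4.2.** *For $L>0$ and $n$ large, there is $\rho\in\mathcal E(1,L)$ with the following property. If the $f_k$ are bounded real functions with $\mathbb E_\sigma f_k=\operatorname{Re}\sigma_{k,0}$ for all states $\sigma$, then*
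$$\sum_k\min\Big\{(\operatorname{Re}\rho_{k,0})^2,\ \frac{\operatorname{Var}_\rho f_k}n\Big\}\ge c\,n^{-2/5}.$$

*Proof.* Take $\rho=\rho_\omega$ as above, with $s=1$, a single $K\asymp n^{2/5}$ and $\delta=\mu_K$. Let $k\in I_K$. Subtracting the unbiasedness relations at the pure states $(\psi_0\pm\psi_k)/\sqrt2$ gives
$$1=2\operatorname{Av}\int f_k\,\psi_0\psi_k\cos(k\phi)\,dx .$$
By Cauchy–Schwarz, (16) and $p_\rho\ge p_\tau/2$, we get $\mathbb E_\rho f_k^2\ge c\sqrt K$. Since $|\mathbb E_\rho f_k|\le1$, the variance is also at least $c\sqrt K$ for large $n$. Moreover $\rho_{k,0}^2\ge c/K^2$. The sum is thus at least $c\min\{1/K,\ K^{3/2}/n\}\ge c\,n^{-2/5}$. ∎

## Appendix. Background on Weyl operators

The following facts are standard; see [F, Chapter 1], where the normalization differs. The product $W_\zeta W_\eta$ equals $W_{\zeta+\eta}$ up to a phase. Conjugation by $W_\zeta$ adds to $\mathbf a$ a scalar of modulus $|\zeta|/\sqrt2$. For trace-class $B,B'$, the Fourier slice and Plancherel formulas read
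$$\int e^{itx}p_B(x|\phi)\,dx=\chi_B(t\theta),\qquad\int\chi_B\overline{\chi_{B'}}\,d\zeta=2\pi\operatorname{Tr}(B'^*B). \tag{A.1}$$

Taking a commutator with $\mathbf Q$ or $\mathbf P$ multiplies $\chi_B$ by a coordinate of $\zeta$, up to sign. So, if $B$ is supported on the indices below $N$,
$$\int|\zeta|^2|\chi_B|^2d\zeta=2\pi\big(\|[\mathbf Q,B]\|_2^2+\|[\mathbf P,B]\|_2^2\big)\le CN\|B\|_2^2. \tag{A.2}$$

We have $|\langle u,W_{t\theta+y\theta^\perp}g\rangle|=|\int\overline{u_\phi(x)}e^{itx}g_\phi(x+y)\,dx|$. Apply Plancherel's formula in $t$, and sum over a spectral decomposition of $\rho$. For a Schwartz function $g$, this gives
$$\int p_\rho(x|\phi)\,|g_\phi(x+y)|^2dx=\frac1{2\pi}\int\|\rho^{1/2}W_{t\theta+y\theta^\perp}g\|^2dt. \tag{A.3}$$

The coherent state $\varphi_z=W_z\psi_0$ is an eigenvector of $\mathbf a$, with eigenvalue of modulus $|z|/\sqrt2$. It satisfies
$$\int\langle\varphi_z,\sigma\varphi_z\rangle\,dz=2\pi\operatorname{Tr}\sigma,\qquad\|\varphi_z-\varphi_{z'}\|\le C(1+|z|+|z'|)\,|z-z'|. \tag{A.4}$$

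Finally, for positive trace-class $\sigma$,
$$\int e^{-|\zeta|^2/2}\|\sigma^{1/2}W_\zeta g\|^2d\zeta=\int\langle\varphi_z,\sigma\varphi_z\rangle\,|\langle\varphi_z,g\rangle|^2dz. \tag{A.5}$$
Indeed, by (A.1), $\zeta\mapsto\|\sigma^{1/2}W_\zeta g\|^2$ is the unitary symplectic Fourier transform of $\overline{\chi_\sigma}\chi_{gg^*}$. Since $\chi_{\psi_0\psi_0^*}(\eta)=e^{-|\eta|^2/4}$, both sides of (A.5) equal $\int\overline{\chi_\sigma}\,\chi_{gg^*}\,e^{-|\eta|^2/2}d\eta$.

## References

[A] P. Alquier. Density estimation with quadratic loss: a confidence intervals method. *ESAIM Probab. Stat.* 12 (2008).

[ABM] J.-M. Aubry, C. Butucea, K. Méziani. State estimation in quantum homodyne tomography with noisy data. arXiv:0804.2434.

[AGG] L. Artiles, R. Gill, M. Guţă. An invitation to quantum tomography. *J. R. Stat. Soc. B* 67 (2005).

[AMP] P. Alquier, K. Meziani, G. Peyré. Adaptive estimation of the density matrix in quantum homodyne tomography with noisy data. arXiv:1301.7644.

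[B] J. Bourgain. Besicovitch type maximal operators and applications to Fourier analysis. *Geom. Funct. Anal.* 1 (1991).

[BDLR] S. Becker, N. Datta, L. Lami, C. Rouzé. Classical shadow tomography for continuous variables quantum systems. *IEEE Trans. Inform. Theory* 70 (2024).

[BGA] C. Butucea, M. Guţă, L. Artiles. Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. *Ann. Statist.* 35 (2007).

[BGN] C. Butucea, M. Guţă, M. Nussbaum. Local asymptotic equivalence of pure quantum states ensembles and quantum Gaussian white noise. arXiv:1705.03445.

[BLN] N. Bez, S. Lee, S. Nakamura. Maximal estimates for the Schrödinger equation with orthonormal initial data. arXiv:1909.06047.

[BLR] K. Bertin, E. Le Pennec, V. Rivoirard. Adaptive Dantzig density estimation. *Ann. Inst. Henri Poincaré Probab. Stat.* 47 (2011).

[DMP] G. M. D'Ariano, C. Macchiavello, M. G. A. Paris. Detection of the density matrix through optical homodyne tomography without filtered back projection. *Phys. Rev. A* 50 (1994).

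[E] A. Erdélyi et al. *Higher Transcendental Functions*, vol. II. McGraw-Hill, 1953.

[F] G. B. Folland. *Harmonic Analysis in Phase Space*. Princeton University Press, 1989.

[GAG] S. Gandhari, V. V. Albert, T. Gerrits, J. M. Taylor, M. J. Gullans. Precision bounds on continuous-variable state tomography using classical shadows. arXiv:2211.05149.

[H] M. Hayashi. Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. *J. Phys. A* 35 (2002).

[K] J. Kahn. Model selection for quantum homodyne tomography. arXiv:0712.2912.

[M] F. A. Mele et al. Learning quantum states of continuous-variable systems. arXiv:2405.01431.

[NB] Z. Naulet, É. Barat. Bayesian nonparametric estimation for quantum homodyne tomography. *Electron. J. Stat.* 11 (2017).

[OPT] M. Osborne, B. Presnell, B. Turlach. On the LASSO and its dual. *J. Comput. Graph. Statist.* 9 (2000).

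[SBRF] D. T. Smithey, M. Beck, M. G. Raymer, A. Faridani. Measurement of the Wigner distribution and the density matrix of a light mode using optical homodyne tomography. *Phys. Rev. Lett.* 70 (1993).

[T] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).

[Ts] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[WX] Y. Wang, C. Xu. Density matrix estimation in quantum homodyne tomography. *Statist. Sinica* 25 (2015).
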